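\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{assn}{ASSUMPTION}
\theoremstyle{definition}
\newtheorem{remark}{REMARK}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Oracle Property of the Horseshoe+ Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Bhadra, Datta, Polson and Willard that the horseshoe+ multiple testing rule attains the risk of the Bayes oracle up to a constant. The rule is decided by the sign of a single prior expectation, and two applications of dominated convergence locate its only sign change. Both error probabilities follow, and the constant turns out to be one. No posterior concentration inequality or theory of regular variation is used. We also give elementary proofs of the same authors' comparisons with the horseshoe in Kullback-Leibler risk and posterior mean squared error. The qualitative conclusions on these three risks stand, but the published type-I error rate and the constants in the two comparisons need correction.
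\end{abstract}

\section{Introduction}

In the sparse normal means problem one observes independent $(y_i\mid\theta_i)\sim\Nor(\theta_i,1)$, $i=1,\ldots,n$, and has to find the few non-zero $\theta_i$. A continuous shrinkage prior gives no posterior probability to $\theta_i=0$. \citet{cps} therefore proposed to declare a signal whenever the posterior mean retains more than half of the observation. The natural benchmark for this rule is the Bayes oracle of \citet{bcfg}, which knows the proportion and the size of the signals.

For the horseshoe prior, \citet{dg} showed that the rule attains the oracle risk up to a constant. \citet{gtgc} extended this to a large class of priors, and \citet{gc} reduced the constant to one for priors of horseshoe type. These results require the slowly varying part of the mixing density to be bounded, which fails for the horseshoe+ prior of \citet{bdpw}, henceforth BDPW. The first main finding of BDPW, and the theorem we set out to prove, is the oracle property for this prior. Their argument takes four steps: two posterior concentration inequalities, and a separate conversion of each into an error bound.

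Two later results are close. \citet{sal} bounds the Bayes risk of general normal scale mixtures, under conditions modelled on those of \citet{pss}. The latter verify their conditions for horseshoe+ when the global scale is smaller than the proportion of signals by the square root of a logarithm. Salomond's proof treats the two errors separately, splits each posterior integral into three or more ranges, and uses uniform regular variation. It does not reach the oracle constant. \citet{han}, in a study of squared-error risk, finds the point at which the posterior mean retains half of the observation, for a class of priors that includes horseshoe+. The formula in Theorem~\ref{th:cut} below is a special case of Equation (6) there, and we claim no novelty for it. We do not use that result, and our comparison with it concerns its statement only.

The purpose of this article is to obtain the whole oracle property from one elementary limit. Section~\ref{sec:two} recalls the two-groups model, Section~\ref{sec:hs} describes the horseshoe+ rule, and Section~\ref{sec:theory} states the results, which are as follows.
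\begin{enumerate}
\item When the global scale has the order of the proportion of signals, the ratio of the horseshoe+ risk to the oracle risk tends to one. The complete proof is in Appendices~\ref{app:cut} and~\ref{app:risk}.
\item At the origin, horseshoe+ has asymptotically smaller Kullback-Leibler (K-L) risk than the horseshoe. An integration by parts replaces the Meijer-G functions of BDPW, and we compare the risks themselves rather than upper bounds on them.
\item For large observations, horseshoe+ has smaller posterior mean squared error than the horseshoe. This reduces to three gamma integrals.
\end{enumerate}
The last two items are the other main findings of BDPW, and their proofs are independent of the first. Section~\ref{sec:disc} is a short discussion. All theorem numbers and corrections attached to BDPW refer to the arXiv version of their paper.

\section{The two-groups model and the Bayes oracle}\label{sec:two}

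Suppose that the means are drawn independently from $(1-\mu)\delta_{\{0\}}+\mu\Nor(0,\psi^2)$, so that
\begin{equation}\label{eq:two}
y_i\sim(1-\mu)\Nor(0,1)+\mu\Nor(0,1+\psi^2).
\end{equation}
If each hypothesis $H_{0i}:\theta_i=0$ is tested with type-I and type-II error probabilities $t_1$ and $t_2$, the expected number of mistakes is
\[
R=n\{(1-\mu)t_1+\mu t_2\}.
\]
The Bayes oracle is the rule that minimizes $R$. The parameters vary with $n$, which we omit from the notation.

\begin{assn}\label{assn}
As $n\to\infty$, we have $\mu\to0$, $\psi^2\to\infty$ and $2\log(1/\mu)/\psi^2\to C\in(0,\infty)$.
\end{assn}

Since $\psi^{-2}\log\psi^2\to0$, the last condition is equivalent to $\psi^{-2}\log\{\psi^2(1-\mu)^2/\mu^2\}\to C$, the form used by BDPW. Under Assumption~\ref{assn}, \citet{bcfg} showed that the oracle has risk
\begin{equation}\label{eq:oracle}
R_{BO}=n\mu\{2\Phi(\sqrt C)-1\}(1+o(1)),
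\end{equation}
where $\Phi$ is the standard normal distribution function. This benchmark is the only cited result that our proofs use.

\section{The horseshoe+ decision rule}\label{sec:hs}

We work with one coordinate and drop the index $i$. The horseshoe+ prior with global scale $\tau$ is
\begin{equation}\label{eq:prior}
(\theta\mid\lambda)\sim\Nor(0,\lambda^2),\qquad \lambda=\tau\Lambda,
\end{equation}
where $\Lambda$ is the product of two independent standard half-Cauchy variables. Its density at $x>0$ is
\[
\frac4{\pi^2}\int_0^\infty\frac{u\,du}{(u^2+x^2)(u^2+1)}=\frac4{\pi^2}\,\frac{\log x}{x^2-1},
\]
so that $\E\sqrt{1+\Lambda}<\infty$. For the horseshoe, $\Lambda$ is a single standard half-Cauchy variable.

Let $\kappa=1/(1+\lambda^2)$ be the shrinkage weight. Then $(y\mid\kappa)\sim\Nor(0,1/\kappa)$ and $(\theta\mid y,\kappa)\sim\Nor((1-\kappa)y,1-\kappa)$. A change of variables gives the prior densities
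\begin{equation}\label{eq:kappa}
p_{HS+}(\kappa)=\frac{\tau}{\pi^2}\,\frac{\log\{(1-\kappa)/(\kappa\tau^2)\}}{\sqrt{\kappa(1-\kappa)}\,(1-\kappa-\kappa\tau^2)},
\qquad
p_{HS}(\kappa)=\frac{\tau/\pi}{\sqrt{\kappa(1-\kappa)}\,(1-\kappa+\kappa\tau^2)}.
\end{equation}
The decision rule is
\begin{equation}\label{eq:rule}
\text{reject }H_0\text{ if }\quad 1-\E(\kappa\mid y)>\tfrac12 .
\end{equation}

\subsection{Reduction to a sign}

The rule rejects when $\E(1-2\kappa\mid y)>0$. Only a sign matters here, so the normalizing constant of the posterior never has to be estimated. Put $s=y^2/2$. The likelihood of $\kappa$ is proportional to $\sqrt\kappa\,e^{s(1-\kappa)}$, and so \eqref{eq:rule} rejects exactly when
\begin{equation}\label{eq:G}
G_\tau(s):=\E\big[(1-2\kappa)\sqrt\kappa\,e^{s(1-\kappa)}\big]>0,
\end{equation}
the expectation being taken under the prior.

\section{Theoretical properties}\label{sec:theory}

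We state four theorems, of which the first two make up the oracle property. The proofs are in Appendices~\ref{app:cut}--\ref{app:mse}.

\subsection{Asymptotic Bayes optimality}

In our notation, the oracle theorem of BDPW (their Section 4.2) asserts that, under Assumption~\ref{assn} and with $\tau$ of the same order as $\mu$,
\begin{equation}\label{eq:target}
R_{HS+}\le n\mu\left\{2\Phi\left(\sqrt{\frac{2C}{\eta(1-\delta)}}\right)-1\right\}(1+o(1)),
\qquad \eta,\delta\in(0,1).
\end{equation}
The term in braces is their bound on $t_2$ (their Theorem 4.5). We begin by finding the rejection region.

\begin{theorem}\label{th:cut}
For all sufficiently small $\tau$, the horseshoe+ rule \eqref{eq:rule} rejects if and only if $|y|>T_\tau$, where
\[
T_\tau^2=2\log\frac{\pi^2}{2\tau}+o(1)\qquad\text{as }\tau\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cut}. Both error rates are now normal probabilities, which are evaluated in Appendix~\ref{app:risk}.

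\begin{theorem}\label{th:risk}
Let the data follow \eqref{eq:two}, let Assumption~\ref{assn} hold, and let $\tau\to0$. The horseshoe+ rule \eqref{eq:rule} has the following properties.
\begin{enumerate}
\item $\displaystyle t_1=\frac{2}{\pi^{5/2}}\,\frac{\tau}{\sqrt{\log(1/\tau)}}\,(1+o(1))$.
\item If $\log\tau/\log\mu\to a\in(0,\infty)$, then $t_2\to2\Phi(\sqrt{aC})-1$.
\item If $\log\tau/\log\mu\to1$ and $\tau=o\big(\mu\sqrt{\log(1/\mu)}\big)$, and in particular if $\tau\asymp\mu$, then
\[
R_{HS+}=n\mu\{2\Phi(\sqrt C)-1\}(1+o(1))=R_{BO}\,(1+o(1)).
\]
\end{enumerate}
\end{theorem}

Since $2/\{\eta(1-\delta)\}>1$, this implies \eqref{eq:target} and the type-II bound of BDPW for every $\eta$ and $\delta$.

\begin{remark}
BDPW write the condition on $\tau$ as $\tau=O(\mu)$. They explain it as equality of orders, and their proof uses $\log\tau/\log\mu\to1$, so Part 3 covers their hypothesis. If only the upper bound $\tau=O(\mu)$ is assumed, Part 1 and $t_2\le1$ still give $R_{HS+}\le n\mu(1+o(1))=O(R_{BO})$. The particular constant in \eqref{eq:target} can then fail, as Part 2 shows for $\tau=\mu^a$ with $a$ large.
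\end{remark}

\begin{remark}
Theorem 4.3 of BDPW states that $t_1\le\sqrt{2/\pi}\,\tau^2\{\log(1/2\tau)\}^{-1/2}(1+o(1))$. By Part 1 this is false for the prior \eqref{eq:prior}, which is their model (3.3) and yields the density of $\kappa$ in their Table 1 and their proofs. The error is in their Appendix A.2, where the bounds on the Jacobian term hold in the opposite direction when $\kappa<1/(1+\tau^2)$.

BDPW also write $\kappa=1/(1+\lambda^2\tau^2)$, although their $\lambda$ already has scale $\tau$. If this is read literally, with prior variance $(1-\kappa)/\kappa$, the global scale becomes $\tau^2$. Theorem~\ref{th:risk} with $\tau^2$ in place of $\tau$ then shows that $t_1$ is asymptotic to $\pi^{-2}$ times their bound, and that $t_2\to2\Phi(\sqrt{2C})-1$ when $\tau\asymp\mu$. On that reading both of their error bounds follow as printed. Thus \eqref{eq:target} is proved on either reading.
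\end{remark}

\subsection{Kullback-Leibler risk}

In this subsection $\tau=1$, and $y_1,y_2,\ldots$ are independent $\Nor(\theta,1)$ observations with a common mean whose true value is $0$. Let $\phi$ be the standard normal density and $\hat q_j$ the posterior predictive density after $j$ observations. The Ces\`aro-average risk is $R_n=n^{-1}\sum_{j=1}^n\E\,\KL(\phi,\hat q_j)$. As in \citet{cb} and \citet{cps}, it is governed by the prior mass near the truth. Write $f_{HS+}$ and $f_{HS}$ for the marginal prior densities of $\theta$, and $\gamma$ for Euler's constant.

\begin{theorem}\label{th:kl}
As $n\to\infty$,
\begin{align*}
\int_0^{1/\sqrt n}f_{HS+}(\theta)\,d\theta&=\frac{\sqrt2}{\pi^{5/2}\sqrt n}\left\{\frac{\log^2n}{4}+\Big(1-\frac\gamma2+\frac{\log2}{2}\Big)\log n+O(1)\right\},\\
\int_0^{1/\sqrt n}f_{HS}(\theta)\,d\theta&=\frac{\sqrt2}{\pi^{3/2}\sqrt n}\left\{\frac{\log n}{2}+O(1)\right\}.
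\end{align*}
Moreover, $nR_n=\frac12\log n-k\log\log n+O(1)$, with $k=2$ for horseshoe+ and $k=1$ for the horseshoe.
\end{theorem}

The proof is in Appendix~\ref{app:kl}. The two expressions in Theorem 4.6 of BDPW are half of these. The missing factor does not affect their upper bounds on $R_n$, which Theorem~\ref{th:kl} shows to be sharp up to $O(1/n)$.

\subsection{Posterior mean squared error}

BDPW compare the two priors through the squared bias plus the posterior variance, with bias $\E(\theta\mid y)-y$. This sum is $\MSE(y)=\E\{(\theta-y)^2\mid y\}$.

\begin{theorem}\label{th:mse}
For fixed $\tau>0$, as $|y|\to\infty$,
\[
\MSE_{HS+}(y)=\MSE_{HS}(y)-\frac{10}{y^2\,[\log\{y^2/(2\tau^2)\}+\gamma]}+O(y^{-4}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mse}. The gain is asymptotic to $5/(y^2\log|y|)$, five times the value in Theorem 4.7 of BDPW. Their proof drops a cross term by taking the horseshoe bias to be $O(y^{-2})$, whereas it is asymptotic to $-2/y$.

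\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{th:cut} shows how a one-group prior imitates the two-groups model. Near the threshold, the scales $\lambda\le1$ contribute $-1$ to $G_\tau$, exactly as a point mass at zero would. The scales $\lambda>1$ act as a slab and contribute about $(2/\pi^2)\,\tau\log(1/\tau)\,e^s/s$. Since $s\sim\log(1/\tau)$ there, the extra logarithm of horseshoe+ cancels the factor $1/s$, and the threshold has no $\log\log$ term.

Like the theorems of BDPW, our results treat $\tau$ as deterministic. They do not cover empirical Bayes or full Bayes choices of $\tau$, under which the threshold for one coordinate depends on the others.

\appendix
\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{th:cut}}\label{app:cut}

We show that, for each fixed real $c$,
\begin{equation}\label{eq:limit}
G_\tau\big(\log(1/\tau)+c\big)\longrightarrow-1+\frac{2e^c}{\pi^2}\qquad\text{as }\tau\to0 .
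\end{equation}
This suffices. Indeed, $xe^{sx/2}$ is strictly increasing in $s$ for every $x\ne0$. Taking $x=1-2\kappa$ shows that the continuous function $e^{-s/2}G_\tau(s)$ is strictly increasing. By \eqref{eq:limit}, for small $\tau$ it therefore changes sign exactly once, at $s=\log(1/\tau)+\log(\pi^2/2)+o(1)$. In view of \eqref{eq:G}, this is the theorem.

To prove \eqref{eq:limit}, let $\tau<1$ and $s=\log(1/\tau)+c$, and split the expectation \eqref{eq:G} at $\lambda=1$.

\medskip\noindent\emph{The part $\lambda\le1$.}
Here $1-\kappa\le\min(\frac12,\lambda^2)$. Since $s=c+\log\Lambda+\log(1/\lambda)$ and $\lambda^2\log(1/\lambda)\le1$,
\[
s(1-\kappa)\le|c|+\tfrac12\log(1+\Lambda)+1 .
\]
The integrand is thus bounded in absolute value by $e^{|c|+1}\sqrt{1+\Lambda}$, which is integrable and free of $\tau$. For fixed $\Lambda$ we have $\lambda\to0$, $\kappa\to1$ and $|s|(1-\kappa)\le|s|\tau^2\Lambda^2\to0$. By dominated convergence, this part tends to $-1$.

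\medskip\noindent\emph{The part $\lambda>1$.}
Here $\kappa<\frac12$. Insert the density \eqref{eq:kappa}, use $\tau e^s=e^c$, and substitute $\kappa=t/s$. This part becomes
\[
\frac{e^c}{\pi^2}\int_0^{s/2}
\frac{1-2\kappa}{\sqrt{1-\kappa}\,(1-\kappa-\kappa\tau^2)}\cdot
\frac{2(s-c)+\log(s/t-1)}{s}\;e^{-t}\,dt .
\]
For fixed $t$, the first fraction in the integrand tends to $1$ and the second to $2$. The first lies in $[0,\sqrt2]$, because $1-\kappa-\kappa\tau^2\ge1-2\kappa$. The second lies in $[0,3+t^{-1/2}]$ once $s\ge\max(1,2|c|)$, because $0\le\log(s/t-1)\le\sqrt{s/t}$. By dominated convergence, this part tends to $2e^c/\pi^2$. \qed

\subsection{Proof of Theorem \ref{th:risk}}\label{app:risk}

By Theorem~\ref{th:cut}, $e^{-T_\tau^2/2}\sim2\tau/\pi^2$ and $T_\tau^2\sim2\log(1/\tau)$. Mills' ratio gives Part 1:
\[
t_1=2\{1-\Phi(T_\tau)\}\sim\sqrt{\frac2\pi}\,\frac{e^{-T_\tau^2/2}}{T_\tau}\sim\frac{2}{\pi^{5/2}}\,\frac{\tau}{\sqrt{\log(1/\tau)}} .
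\]
Part 2 holds because $t_2=2\Phi\big(T_\tau/\sqrt{1+\psi^2}\big)-1$ and
\[
\frac{T_\tau^2}{1+\psi^2}\sim\frac{\log\tau}{\log\mu}\cdot\frac{2\log(1/\mu)}{\psi^2}\longrightarrow aC .
\]
In Part 3 we have $t_1=o(\mu)$ and $a=1$. Hence $R_{HS+}/(n\mu)=(1-\mu)t_1/\mu+t_2\to2\Phi(\sqrt C)-1$, which matches \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem \ref{th:kl}}\label{app:kl}

\emph{Prior mass.} Put $x=\theta^2/2$ and $K=1/(\sqrt2\,\pi^{5/2})$. The substitution $\zeta=\lambda^{-2}$, also used by \citet{cps} and BDPW, gives
\[
f_{HS+}(\theta)=K\int_0^\infty e^{-x\zeta}\,\frac{\log\zeta}{\zeta-1}\,d\zeta,\qquad
f_{HS}(\theta)=\pi K\int_0^\infty e^{-x\zeta}\,\frac{1}{\zeta+1}\,d\zeta .
\]
The two fractions differ from $\zeta^{-1}(\log\zeta)^{k-1}\mathbf 1\{\zeta>1\}$, with $k=2$ and $k=1$ respectively, by functions integrable on $(0,\infty)$. Up to an error bounded uniformly in $x$, the integrals therefore equal
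\[
\int_1^\infty e^{-x\zeta}(\log\zeta)^{k-1}\frac{d\zeta}\zeta
=\frac1k\int_x^\infty e^{-t}\log^k(t/x)\,dt
=\frac1k\int_0^\infty e^{-t}(\log t-\log x)^k\,dt+O(x),
\]
where we integrated by parts and set $t=x\zeta$. Write $\ell=\log(1/|\theta|)$, so that $-\log x=2\ell+\log2$. Since $\int_0^\infty e^{-t}\log t\,dt=-\gamma$, we get, uniformly for $0<|\theta|\le1$,
\[
f_{HS+}(\theta)=2K\{\ell^2+(\log2-\gamma)\ell+O(1)\},\qquad f_{HS}(\theta)=2\pi K\{\ell+O(1)\}.
\]
The averages of $\ell$ and $\ell^2$ over $(0,n^{-1/2})$ are $\frac12\log n+1$ and $\frac14\log^2n+\log n+2$. The two expansions follow.

\medskip\noindent\emph{Risk.} Let $f$ be either prior density, and put $I_n=\int_0^{1/\sqrt n}f$. Under the true law, $Z=n^{-1/2}\sum_{j\le n}y_j$ is standard normal. The ratio of the marginal density of $(y_1,\ldots,y_n)$ to its true density is
\[
B_n(Z)=\int e^{\sqrt n\,\theta Z-n\theta^2/2}f(\theta)\,d\theta
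=\E_\lambda\left[\frac1{\sqrt{1+n\lambda^2}}\exp\left\{\frac{Z^2}2\,\frac{n\lambda^2}{1+n\lambda^2}\right\}\right].
\]
The second form shows that $B_n(0)\le B_n(Z)\le B_n(0)e^{Z^2/2}$. Since $f$ is even and decreasing in $|\theta|$, cutting the first form into intervals of length $n^{-1/2}$ gives
\[
2e^{-1/2}I_n\le B_n(0)\le2I_n\sum_{j\ge0}e^{-j^2/2}.
\]
Hence
\[
D_n:=-\E\log B_n(Z)=-\log I_n+O(1)=\tfrac12\log n-k\log\log n+O(1).
\]
Finally, $\hat q_j$ is a ratio of successive marginal densities, so $\E\,\KL(\phi,\hat q_j)=D_{j+1}-D_j$ and $nR_n=D_{n+1}-D_1$. \qed

\subsection{Proof of Theorem \ref{th:mse}}\label{app:mse}

Let $s=y^2/2$ and $t=s\kappa$. Then $\E\{(\theta-y)^2\mid y,\kappa\}=1-\kappa+\kappa^2y^2=1+(2t^2-t)/s$. Consequently
\[
\MSE(y)=1+\frac{2J_2-J_1}{sJ_0},\qquad J_j=\int_0^st^je^{-t}\,w(t/s)\,dt,
\]
where $w(\kappa)$ is any positive constant multiple of $\sqrt\kappa\,p(\kappa)$. By \eqref{eq:kappa}, we can choose the multiples so that, on some interval $(0,\kappa_0)$ with $\kappa_0<\frac12$,
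\[
w_{HS}(\kappa)=1+O(\kappa),\qquad w_{HS+}(\kappa)=\log\frac1{\kappa\tau^2}+O\Big(\kappa\log\frac1\kappa\Big).
\]
Both functions are integrable on $(0,1)$, so the range $t>s\kappa_0$ contributes an amount exponentially small in $s$. The same is true for the leading terms, which may therefore be integrated over all $t>0$. We have $\int_0^\infty t^je^{-t}\log t\,dt=j!\,(h_j-\gamma)$, with $h_0=0$, $h_1=1$ and $h_2=\frac32$. Putting $M=\log(s/\tau^2)+\gamma$, we obtain for $j=0,1,2$
\[
J_j^{HS}=j!+O(1/s),\qquad J_j^{HS+}=j!\,(M-h_j)+O(M/s).
\]
It follows that
\[
\MSE_{HS}(y)=1+\frac3s+O(s^{-2}),\qquad \MSE_{HS+}(y)=1+\frac3s-\frac5{sM}+O(s^{-2}),
\]
and subtracting proves the theorem. The same calculation gives the horseshoe bias, $-yJ_1/(sJ_0)\sim-2/y$. \qed

\begin{thebibliography}{99}

\bibitem[Bhadra et~al.(2015)]{bdpw}
Bhadra, A., Datta, J., Polson, N.~G., and Willard, B. (2015).
The horseshoe+ estimator of ultra-sparse signals. arXiv:1502.00560.
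Journal version: \emph{Bayesian Analysis} \textbf{12} (2017), 1105--1131.

\bibitem[Bogdan et~al.(2011)]{bcfg}
Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J.~K. (2011).
Asymptotic Bayes-optimality under sparsity of some multiple testing procedures.
\emph{Annals of Statistics} \textbf{39}, 1551--1579.

\bibitem[Carvalho et~al.(2010)]{cps}
Carvalho, C.~M., Polson, N.~G., and Scott, J.~G. (2010).
The horseshoe estimator for sparse signals. \emph{Biometrika} \textbf{97}, 465--480.

\bibitem[Clarke and Barron(1990)]{cb}
Clarke, B.~S. and Barron, A.~R. (1990).
Information-theoretic asymptotics of Bayes methods.
\emph{IEEE Transactions on Information Theory} \textbf{36}, 453--471.

\bibitem[Datta and Ghosh(2013)]{dg}
Datta, J. and Ghosh, J.~K. (2013).
Asymptotic properties of Bayes risk for the horseshoe prior.
\emph{Bayesian Analysis} \textbf{8}, 111--132.

\bibitem[Ghosh and Chakrabarti(2015)]{gc}
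Ghosh, P. and Chakrabarti, A. (2015).
Asymptotic minimaxity, optimal posterior concentration and asymptotic Bayes optimality of horseshoe-type priors under sparsity. arXiv:1510.01307.

\bibitem[Ghosh et~al.(2013)]{gtgc}
Ghosh, P., Tang, X., Ghosh, M., and Chakrabarti, A. (2013).
Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity. arXiv:1310.7462.

\bibitem[Han(2026)]{han}
Han, D. (2026).
Higher-order risk comparisons of oracle-calibrated global--local priors. arXiv:2610.24352.

\bibitem[Karlin and Rubin(1956)]{kr}
Karlin, S. and Rubin, H. (1956).
The theory of decision procedures for distributions with monotone likelihood ratio.
\emph{Annals of Mathematical Statistics} \textbf{27}, 272--299.

\bibitem[Salomond(2017)]{sal}
Salomond, J.-B. (2017).
Risk quantification for the thresholding rule for multiple testing using Gaussian scale mixtures. arXiv:1711.08705.

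\bibitem[van~der Pas et~al.(2016)]{pss}
van~der Pas, S.~L., Salomond, J.-B., and Schmidt-Hieber, J. (2016).
Conditions for posterior contraction in the sparse normal means problem.
\emph{Electronic Journal of Statistics} \textbf{10}, 976--1000.

\bibitem[van~der Pas et~al.(2017)]{psv}
van~der Pas, S.~L., Szab\'o, B., and van~der Vaart, A.~W. (2017).
Adaptive posterior contraction rates for the horseshoe.
\emph{Electronic Journal of Statistics} \textbf{11}, 3196--3225.

\end{thebibliography}

\paragraph{Attribution of methods.}
The single sign change in Appendix~\ref{app:cut} is an instance of the classical monotone likelihood ratio argument of \citet{kr}. Separating the contributions of small and large scales is standard in the horseshoe literature; see, for example, the expansions in \citet{psv}.

\end{document}
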